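# Pooling the Positive Arms: A Short Proof of the Finite-Budget Guarantee for Halve-Then-Greedy

Claude

*Autonomous unpublished manuscript*

**Abstract.** Li et al. (2026) proved that the Halve-Then-Greedy algorithm (HTG) fails to produce a posterior certificate with a probability that is exponentially small in the budget. We give a short, self-contained proof of their theorem, with the same assumptions and constants. The proof tracks the total information collected on arms with positive mean. A deterministic count shows that this total is large unless the noise is large, and one Chernoff bound shows that failure with a large total is unlikely. All three terms of the theorem's complexity follow together, with no stopping times, maximal inequality, or product of probabilities over arms.

## 1 Introduction

An experimenter has several designs and a fixed number of observations to divide among them. The aim is to finish with one design whose mean exceeds a target with high posterior probability. Li et al. (2026) call this outcome *posterior success*. They introduce *Halve-Then-Greedy* (HTG) for the Gaussian version of the problem, and their main theorem bounds its failure probability at every budget.

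The rate in that theorem involves the minimum of three complexities. One is familiar from thresholding and good-arm identification (Locatelli et al., 2016; Jourdan et al., 2026). Another is a variant of the complexity of elimination methods for best-arm identification (Audibert et al., 2010; Karnin et al., 2013). The third improves when many arms lie above the target.

The original proof, the only one we know, takes two probabilistic routes. For the first two complexities, it bounds sample counts arm by arm on a concentration event. For the third, it starts afresh with an infinite-horizon crossing estimate for each positive arm and multiplies the estimates using independence. It then reconciles the resulting bounds by cases.

We show that one route suffices if the positive arms are pooled. Weight each pull of a positive arm by that arm's squared signal-to-noise ratio, and let $V$ be the total weight. The sampling rule then matters only through a deterministic inequality for $V$, in which posterior success does not appear. The success criterion matters only through a tail bound in terms of $V$, in which the design of HTG does not appear.

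Sections 2 and 3 recall the model and the algorithm. Section 4 states the theorem and the two lemmas behind it, and Section 5 compares the two proofs. Earlier work is discussed in Appendix A, and the complete proof is Appendix B.

## 2 Problem Formulation

There are $K$ arms with a fixed mean vector $\mu\in\mathbb R^K$. The target is zero, and $\mu_\star:=\max_i\mu_i>0$. The $s$th pull of arm $i$ reveals $X_{i,s}\sim\mathcal N(\mu_i,\sigma^2)$. These variables are independent, and $\sigma>0$ is known.

An algorithm makes $T$ pulls, each chosen from the observations so far, and then recommends an arm $J_T$. Write $A_t$ for the arm pulled in round $t$ and $N_i(t)$ for the number of pulls of arm $i$ in the first $t$ rounds.

Posteriors are computed from independent $\mathcal N(\mu_0,\sigma_0^2)$ priors on the means. Given $\delta\in(0,1/2)$, let $\mathrm{Succ}_T$ be the event that the final posterior probability of $\mu_{J_T}>0$ is at least $1-\delta$. The quantity to be bounded is $\mathbb P_\mu(\mathrm{Succ}_T^c)$, where $\mathbb P_\mu$ is the law of the experiment under the fixed vector $\mu$.

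## 3 Halve-Then-Greedy

Let $\Phi$ be the standard normal distribution function, and put $\lambda:=\sigma^2/\sigma_0^2$ and $z:=\Phi^{-1}(1-\delta)>0$. By the usual conjugate update, the posterior probability of $\mu_i>0$ after $n$ pulls of arm $i$ is $\Phi(Z_{i,n})$, where

$$
Z_{i,n}:=\frac{\lambda\mu_0+\sum_{s=1}^nX_{i,s}}{\sigma\sqrt{n+\lambda}}.
$$

We call $Z_{i,N_i(t)}$ the *score* of arm $i$ at time $t$. Set

$$
Q:=1+\lceil\log_2K\rceil,\qquad T_{\mathrm{cut}}:=3K\max\{1,\lceil\lambda\rceil,Q\}.
$$

**Algorithm 1 (HTG; Li et al., 2026).** The input is a budget $T\ge K$, and ties are broken by any fixed rule.

1. If $T<T_{\mathrm{cut}}$, spend the budget round-robin and go to line 4.
2. *Halving.* Let $S_1=[K]$. For each stage $\ell=1,\dots,Q$, put $k_\ell=|S_\ell|$ and pull every arm of $S_\ell$ another $q_\ell$ times, where
$$
q_1=\Big\lfloor\frac{T}{3K}\Big\rfloor,\qquad q_\ell=\Big\lfloor\frac{T}{3Qk_\ell}\Big\rfloor\quad(\ell\ge2).
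$$
If $\ell<Q$, let $S_{\ell+1}$ consist of the $\lceil k_\ell/2\rceil$ highest-scoring arms of $S_\ell$.
3. *Greedy.* Give each remaining pull to an arm whose current score is highest among all $K$ arms.
4. Recommend an arm whose final score is highest among all $K$ arms.

By line 4,

$$
\mathrm{Succ}_T^c=\{Z_{i,N_i(T)}<z\ \text{ for all } i\in[K]\}. \tag{1}
$$

When $T\ge T_{\mathrm{cut}}$, three facts can be read off the schedule:

- Every arm receives $q_1\ge\max\{1,\lambda\}$ pulls in the first stage.
- The last stage has $k_Q=\lceil K/2^{Q-1}\rceil=1$ arm.
- Halving uses at most $T/3+(Q-1)T/(3Q)$ pulls, so at least $T/3$ pulls are greedy.

## 4 Instance-Dependent Guarantees

### 4.1 Certification complexities

Write $x_+:=\max\{x,0\}$. Let $\mu_{(1)}\ge\dots\ge\mu_{(K)}$ be the sorted means, and put $\gamma_r:=\max\{\mu_\star,\mu_\star-\mu_{(r)}\}$. With the convention $\sigma^2/0=+\infty$, define

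$$
H_{\mathrm{thr}}:=\sum_{i=1}^K\frac{\sigma^2}{\mu_i^2},\qquad
H_{\mathrm{halv}}:=Q\max_{r\in[K]}\frac{r\sigma^2}{\gamma_r^2},\qquad
H_{\mathrm{pos}}:=\frac{K\sigma^2}{\sum_{i=1}^K(\mu_i)_+^2}.
$$

The complexity of Li et al. is $H_{\mathrm{HTG}}:=\min\{H_{\mathrm{thr}},H_{\mathrm{halv}},H_{\mathrm{pos}}\}$. It is positive and finite.

### 4.2 Finite-budget posterior certification

Let $m\ge1$ be the number of arms with positive mean, and set

$$
c:=\sqrt2\,z+\frac{\sqrt\lambda\,|\mu_0|}{\sigma},\qquad
T_0:=T_{\mathrm{cut}}+96mc^2H_{\mathrm{HTG}}.
$$

**Theorem 1 (Li et al., 2026, Theorem 1).** *For every $\mu$ with $\mu_\star>0$ and every integer $T\ge K$, the failure probability of HTG obeys*

$$
\mathbb P_\mu(\mathrm{Succ}_T^c)\le\min\left\{1,\ 2KT\exp\left(-\frac{(T-T_0)_+}{192H_{\mathrm{HTG}}}\right)\right\}. \tag{2}
$$

The proof is in Appendix B. On the way to (2), it gives the following somewhat sharper bound for $T\ge T_{\mathrm{cut}}$:

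$$
\mathbb P_\mu(\mathrm{Succ}_T^c)\le(KT+1)\exp\left[-\frac12\left(\sqrt{\frac{T-T_{\mathrm{cut}}}{24H_{\mathrm{HTG}}}}-c\sqrt m\right)_+^2\right]. \tag{3}
$$

### 4.3 Interpretation and proof ideas

Dividing the observations, the means, $\mu_0$ and $\sigma_0$ by $\sigma$ changes neither the scores nor any quantity in (2) or (3). From now on we therefore take $\sigma=1$. Define

$$
W_{i,n}:=\sum_{s=1}^n(X_{i,s}-\mu_i),\qquad \xi_{i,n}:=\frac{W_{i,n}+\lambda\mu_0}{\sqrt n}.
$$

We summarize a run by its *pooled information* $V$ and its *noise level* $\rho$:

$$
V:=\sum_{i=1}^K(\mu_i)_+^2N_i(T),\qquad
\rho:=\max_{i\in[K],\ q_1\le n\le T}|\xi_{i,n}|.
$$

**HTG collects information unless the noise is large.** The first lemma is deterministic and holds whether or not the run succeeds.

**Lemma 1 (Allocation).** *If $T\ge T_{\mathrm{cut}}$, then every run of HTG satisfies*

$$
T-T_{\mathrm{cut}}\le24H_{\mathrm{HTG}}\max\{V,\rho^2\}.
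$$

**Information makes failure unlikely.** The second lemma is not specific to HTG.

**Lemma 2 (Certification).** *Consider any algorithm that pulls each arm at least $\max\{1,\lambda\}$ times and recommends a highest-scoring arm. For every $x>c\sqrt m$,*

$$
\mathbb P_\mu\big(\mathrm{Succ}_T^c,\ V\ge x^2\big)\le e^{-(x-c\sqrt m)^2/2}.
$$

**Proof ideas.** For Lemma 1, we count the pulls in the first stage, in the greedy phase, and in one halving stage. Each count yields one of the three complexities.

For Lemma 2, we add up all observations of positive arms, each weighted by its arm's mean. The signal in this sum is $V$, and its accumulated conditional variance is also $V$. Failure keeps the sum below $c\sqrt{mV}$, so the noise must cancel most of the signal.

Theorem 1 follows from the two lemmas because $\rho$ is the largest absolute value of at most $KT$ Gaussian variables.

## 5 Connections and Comparisons

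**The original proof.** Li et al. prove Theorem 1 in six steps. We keep their Gaussian union bound, their use of an arm's last greedy pull, and their rank count at the stage where the best arm is eliminated.

The change is in how failure is used. Their Step 2 shows that a failed run has $\mu_i^2N_i(T)\le(R+c)^2$ for each positive arm, on a concentration event of radius $R$. Summing these bounds gives only $V\le m(R+c)^2$, which would lose a factor $m$ in the exponent for $H_{\mathrm{pos}}$. Their Step 5 avoids the loss with a second argument. It builds a martingale for each positive arm, stops it at a crossing time, lets the horizon tend to infinity, and multiplies over arms. Their Step 6 distinguishes cases according to which complexity is smallest.

Lemma 2 replaces both Step 2 and Step 5 by one application of Markov's inequality at the fixed time $T$. The term $H_{\mathrm{pos}}$ then takes one line, since the first stage gives $V\ge q_1K/H_{\mathrm{pos}}$. The cases of Step 6 disappear, because the minimum is taken in Lemma 1, before any probability is computed. The better constants in (3) are incidental: they come from charging rounding errors to $T_{\mathrm{cut}}$ and leaving the square unexpanded.

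**Uniform sampling.** Round-robin sampling with $n=\lfloor T/K\rfloor\ge\max\{1,\lambda\}$ always has $V\ge nK/H_{\mathrm{pos}}$. Lemma 2 therefore bounds its failure probability by

$$
\exp\left[-\tfrac12\big(\sqrt{nK/H_{\mathrm{pos}}}-c\sqrt m\big)_+^2\right].
$$

The limiting exponent is $1/(2H_{\mathrm{pos}})$, which Li et al. show to be exact. Hence the constant $1/2$ in Lemma 2 cannot be increased.

**Conclusion.** The guarantee for HTG reduces to a count of pulls, a Chernoff bound and a union bound. Only the count depends on the design of HTG. To analyze another sampling rule covered by Lemma 2, it is enough to prove an analogue of Lemma 1.

# Supplementary Materials

## A Related Work

**Posterior success.** The problem, the algorithm, the complexities and Theorem 1 are due to Li et al. (2026). The greedy and halving counts in Lemma 1 are adapted from Steps 3 and 4 of their proof. Our contribution is to run the whole analysis through $V$. Their lower bounds and baseline separations are separate results, which we do not revisit.

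**Best-arm identification.** Sequential halving is due to Karnin et al. (2013). Bounding the rank of a surviving arm by counting survivors goes back at least to Audibert et al. (2010). Jamieson and Talwalkar (2016) analyze halving deterministically, given an envelope on the estimation errors, and $\rho$ plays that role here.

**Thresholding and good-arm identification.** Examining an arm's last pull is a standard device for index rules, used for example by Locatelli et al. (2016). Jourdan et al. (2026) analyze the flat-prior version of the greedy index. They show that some good arm is sampled enough, and separately that this gives a correct recommendation. Our two lemmas divide the work in a similar way, with a weighted total over all positive arms in place of a single arm.

**Self-normalized bounds.** The Chernoff argument in Lemma 2 is the classical one for the ratio of a martingale to its conditional variance (de la Peña, 1999). For the Gaussian case, see Bercu and Touati (2008, Theorem 4.2 and Remark 4.2). Kaufmann et al. (2018) aggregate observations across arms to test against a threshold. Our pooled sum is used only in the analysis, so its weights can depend on the unknown means.

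The proof below invokes none of these results.

## B Proof of the Finite-Budget Guarantee for HTG

Recall that $\sigma=1$, and label the arms so that $\mu_1\ge\dots\ge\mu_K$. The argument holds for every tie-breaking rule, so relabeling is harmless. With $w_n:=\sqrt{n/(n+\lambda)}$, the definitions give, for all $n\ge\max\{1,\lambda\}$,

$$
Z_{i,n}=w_n\big(\mu_i\sqrt n+\xi_{i,n}\big),\qquad
\frac1{\sqrt2}\le w_n\le1,\qquad
\frac{\lambda|\mu_0|}{\sqrt n}\le\sqrt\lambda\,|\mu_0|. \tag{4}
$$

**Step 1: Counting pulls (proof of Lemma 1).**

Put $D:=\max\{V,\rho^2\}>0$. We show that $T-T_{\mathrm{cut}}\le24DH$ for each of the three complexities $H$. By the definition of $V$,

$$
n\mu_i^2\le D\qquad\text{whenever }\mu_i\ge0\text{ and }n\le N_i(T). \tag{5}
$$

*The first stage.* Every arm is pulled at least $q_1$ times, so $V\ge q_1K/H_{\mathrm{pos}}$. Hence

$$
T-T_{\mathrm{cut}}\le T-3K\le3Kq_1\le3DH_{\mathrm{pos}}.
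$$

*The greedy phase.* Let $G_j$ be the number of greedy pulls of arm $j$. Suppose that $G_j\ge1$, and let $n$ be the arm's count just before the last of these pulls. Then $n\ge q_1+G_j-1\ge G_j$.

At that moment the score of arm $1$ is at least $-\rho$, by (4) and $\mu_1>0$. The greedy rule gives $Z_{j,n}\ge-\rho$, so (4) yields $\mu_j\sqrt n\ge-(1+\sqrt2)\rho$. Using this if $\mu_j<0$, and (5) otherwise, we get $G_j\mu_j^2\le6D$. The same bound is trivial when $G_j=0$. Therefore

$$
T\le3\sum_{j=1}^KG_j\le18DH_{\mathrm{thr}}.
$$

*The halving phase.* Let $\ell$ be the last stage with $1\in S_\ell$, and let $n$ be the common count of the arms of $S_\ell$ at the end of that stage. Then $n\ge q_\ell\ge T/(3Qk_\ell)-1$.

At least half of the arms $j\in S_\ell$ satisfy $Z_{j,n}\ge Z_{1,n}$. Indeed, all retained arms do if $\ell<Q$, and $S_\ell=\{1\}$ if $\ell=Q$. So the largest index $r$ of such an arm satisfies $k_\ell\le2r$.

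Cancelling $w_n$ in $Z_{r,n}\ge Z_{1,n}$ gives $(\mu_1-\mu_r)\sqrt n\le2\rho$. Together with (5) for arm $1$, this gives $n\gamma_r^2\le4D$. Since $T_{\mathrm{cut}}\ge3Qk_\ell$,

$$
T-T_{\mathrm{cut}}\le3Qk_\ell n\le6Qrn\le24DQ\,\frac r{\gamma_r^2}\le24DH_{\mathrm{halv}}.\qquad\blacksquare
$$

**Step 2: A Chernoff bound for the pooled noise (proof of Lemma 2).**

Let $\varepsilon_t$ be the observation in round $t$ minus $\mu_{A_t}$, and put $a_t:=(\mu_{A_t})_+$. Then $V=\sum_{t=1}^Ta_t^2$. Define

$$
M:=-\sum_{t=1}^Ta_t\varepsilon_t=-\sum_{i:\mu_i>0}\mu_iW_{i,N_i(T)}.
$$

Given the earlier rounds and $A_t$, the variable $\varepsilon_t$ is standard normal. For any fixed $\theta$, the factor $\exp(-\theta a_t\varepsilon_t-\theta^2a_t^2/2)$ thus has conditional mean one. Integrating out these factors from $t=T$ down to $t=1$ gives

$$
\mathbb E_\mu\exp\big(\theta M-\theta^2V/2\big)=1. \tag{6}
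$$

Suppose that the run fails. By (1) and (4), each arm $i$, with $n=N_i(T)$, satisfies

$$
\mu_i\sqrt n+\frac{W_{i,n}}{\sqrt n}<\frac z{w_n}-\frac{\lambda\mu_0}{\sqrt n}\le c.
$$

For each of the $m$ positive arms, multiply this inequality by $\mu_i\sqrt{N_i(T)}$. Summing and applying Cauchy–Schwarz gives

$$
V-M\le c\sum_{i:\mu_i>0}\mu_i\sqrt{N_i(T)}\le c\sqrt{mV}.
$$

Take $\theta:=1-c\sqrt m/x\in(0,1)$. If also $V\ge x^2$, then $c\sqrt{mV}\le(1-\theta)V$, so $M\ge\theta V$. Thus, on the event $\mathrm{Succ}_T^c\cap\{V\ge x^2\}$,

$$
\theta M-\frac{\theta^2V}2\ge\frac{\theta^2V}2\ge\frac{(x-c\sqrt m)^2}2.
$$

Markov's inequality and (6) give the lemma. $\blacksquare$

**Step 3: Combining the lemmas (proof of Theorem 1).**

Let $T\ge T_{\mathrm{cut}}$, and put $x:=\sqrt{(T-T_{\mathrm{cut}})/(24H_{\mathrm{HTG}})}$. Inequality (3) is trivial if $x\le c\sqrt m$, so assume $x>c\sqrt m$. By Lemma 1, every run has $V\ge x^2$ or $\rho\ge x$. Hence

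$$
\mathbb P_\mu(\mathrm{Succ}_T^c)\le\mathbb P_\mu\big(\mathrm{Succ}_T^c,\ V\ge x^2\big)+\sum_{i=1}^K\sum_{n=q_1}^T\mathbb P_\mu\big(|\xi_{i,n}|\ge x\big).
$$

There are at most $KT+1$ terms on the right, and each is at most $e^{-(x-c\sqrt m)^2/2}$. For the first term this is Lemma 2. For the others, $\xi_{i,n}$ is Gaussian with variance one, and by (4) its mean has absolute value at most $c\le c\sqrt m$. The standard bound $2\Phi(-u)\le e^{-u^2/2}$ for $u\ge0$ then applies with $u=x-c\sqrt m$. This proves (3).

Finally, if $T\le T_0$, the right side of (2) equals one. If $T>T_0$, then $x>2c\sqrt m$ by the definition of $T_0$, and so

$$
\frac{(x-c\sqrt m)^2}2\ge\frac{x^2}8=\frac{T-T_{\mathrm{cut}}}{192H_{\mathrm{HTG}}}\ge\frac{T-T_0}{192H_{\mathrm{HTG}}}.
$$

Since $KT+1\le2KT$ and a probability is at most one, (2) follows from (3). $\blacksquare$
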